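# The $m$-Markov Boundaries of Positive Domains Are Exactly the Asymmetric Error-Correcting Codes

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we determine which families of feature sets can be the $m$-Markov boundaries of a target variable. Such a boundary, introduced by Margaritis, is a set that has no redundant feature and to which no $m$ further features add information. Under a positive distribution the ordinary Markov boundary is unique. We show that the $m$-Markov boundaries instead form a code correcting $m$ asymmetric errors, and that every nonempty code of this kind occurs. With $n$ features, the provably correct algorithm $\mathrm{GS}^{(m)}$ can therefore have $\Theta(2^n/n^m)$ different outputs, all but one disjoint from a true boundary of only $m+1$ features. We also characterize the families that occur without positivity, and find their largest size, up to constants, when features are independent or signals are strong. The main tool is a complete description of the conditional independences that one target can have under a positive distribution.

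## 1 Introduction and Motivation

A Markov boundary of a target is a minimal set of features that carries all the information the features have about it. It is the natural goal of feature selection [1], and under a positive distribution it is unique [2]. Uniqueness is what allows a selected set to be read as a property of the domain, independent of the search that found it.

A search that adds one feature at a time can miss interactions such as parity. Margaritis [3] therefore introduced the *$m$-Markov boundary*, which is tested against all sets of at most $m$ features. He also gave a family of algorithms $\mathrm{GS}^{(m)}$, one for each order of examining these sets, and proved that each returns an $m$-Markov boundary in every domain. We ask what becomes of uniqueness. If two members of this family are both correct, how are their answers related, and how many answers can there be?

The answers need not agree, but in a positive domain they cannot nearly agree. If up to $m$ arbitrary features are inserted into an $m$-Markov boundary, the result still determines which boundary it came from. The boundaries thus form a code for the Z-channel, the binary channel whose errors all go in one direction. Our main result is that positivity implies nothing more: every nonempty code is the exact family of $m$-Markov boundaries of some positive domain.

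Section 2 reviews earlier work and Section 3 fixes notation. Section 4 states the characterizations, Section 5 counts boundaries, and Section 6 draws consequences for algorithms. Section 7 concludes, and the appendices contain the proofs.

## 2 Related Work

Most work on Markov boundary discovery seeks assumptions under which a search finds the true boundary. The Composition axiom suffices for searches that add single features [4]. Marx et al. [5] and Lee et al. [6] weaken faithfulness to admit interactions of bounded order. We describe what can happen when no such assumption is made. Statnikov et al. [7] study domains with many exact Markov boundaries, possibly exponentially many. That multiplicity requires zero probabilities, while the multiplicity studied here occurs arbitrarily close to the uniform distribution.

The closest results on realizing prescribed behavior are of two kinds. Cover and Van Campenhout [8] realize every strict ordering of the Bayes errors of feature sets that respects inclusion. Conditional independences are ties, which strict orderings exclude. In secret sharing, Ito et al. [9] realize every access structure and Farràs et al. [10] every monotone information profile. These results allow ties but do not give positive distributions. We determine which ties are compatible with positivity. Our constructions with large alphabets use the sharing device of [9], while the one with small alphabets uses a different argument.

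Codes for asymmetric errors are classical [11, 12, 13]. Our counts come from reducing questions about distributions to Varshamov's construction [11] and to extremal theorems of Katona [14], Leader and Long [15], and Gunby et al. [16]. We claim no new bound on codes, and we know of no earlier connection between these codes and feature selection.

## 3 Notation and Preliminaries

A *domain* is a joint distribution of a target $X$ and features $Y_1,\dots,Y_n$, each with finitely many values. It is *positive* if every combination of values has nonzero probability. We identify features with their indices in $V=\{1,\dots,n\}$, and assume $1\le m\le n$.

Let $f(S)=I(X;Y_S)$ be mutual information in bits. The function $f$ is monotone, and for disjoint $S$ and $T$,
$$(X\perp\!\!\!\perp T\mid S)\iff f(S\cup T)=f(S).$$
A set is *irreducible* if each of its proper subsets has a smaller value of $f$. In a positive domain the Intersection axiom [2] gives
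$$S,S'\subseteq T,\quad f(S)=f(S')=f(T)\quad\Longrightarrow\quad f(S\cap S')=f(T).\tag{1}$$

**Definition 1** ([3]). *A set $S\subseteq V$ is an **$m$-Markov boundary**, or $m$-boundary, if for every $T\subseteq V$ with $|T|\le m$, the statement $(X\perp\!\!\!\perp T\mid S-T)$ holds exactly when $T\cap S=\varnothing$.*

The number $m$ is the *margin*. We write $\mathcal M_m$ for the family of $m$-boundaries. Then $\mathcal M_1\supseteq\dots\supseteq\mathcal M_n\neq\varnothing$, and $\mathcal M_n$ consists of the Markov boundaries. The *ball* with center $S$ and radius $r$ is
$$U_r(S)=\{T: S\subseteq T\subseteq V,\ |T-S|\le r\}.$$

**Observation 1.** *A set $S$ is an $m$-boundary if and only if it is irreducible and $f$ is constant on $U_m(S)$.*

Indeed, the sets $T$ disjoint from $S$ give constancy, and the singletons in $S$ give irreducibility. Conversely, if $T$ meets an irreducible $S$, then $f(S-T)<f(S)\le f(S\cup T)$.

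**Observation 2.** *The balls $U_a(S)$ and $U_b(S')$ meet if and only if $|S'-S|\le a$ and $|S-S'|\le b$.*

**Definition 2.** *A family $\mathcal C$ of subsets of $V$, called words, is an **$m$-code** if $\max(|S-S'|,|S'-S|)>m$ for all distinct $S,S'\in\mathcal C$.*

These are precisely the binary codes of length $n$ that correct $m$ asymmetric errors [12]. We write $A(n,m)$ for their largest size.

## 4 The Boundary Code Theorem

We state the main result for all margins at once.

**Theorem 1 (Boundary Code Theorem).** *Let $\mathcal C_1\supseteq\dots\supseteq\mathcal C_n\ne\varnothing$ be families of subsets of $V$. There is a positive domain with $\mathcal M_m=\mathcal C_m$ for every $m$ if and only if*
$$U_a(S)\cap U_b(S')=\varnothing\qquad\text{for all }a,b\text{ and all distinct }S\in\mathcal C_a,\ S'\in\mathcal C_b.\tag{2}$$
*In particular, for each $m$, the families $\mathcal M_m$ of positive domains are exactly the nonempty $m$-codes.*

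*The domain can be chosen with a binary target and with either one of the following properties:*

*(i) each feature has at most $2n$ values, and the distribution is arbitrarily close to uniform;*

*(ii) each $I(X;Y_T\mid Y_S)$ is either zero or at least $1/(n+1)$.*

Thus realizing a code does not require huge alphabets, nor does it require exponentially weak dependences. We do not claim (i) and (ii) simultaneously.

For a small example, let $Y_1,Y_2$ be independent fair signs, and let $X$ and $Y_3$ be copies of $Y_1Y_2$, each flipped independently with probability $0.1$. The Markov boundary is $\{1,2\}$. The proxy $\{3\}$ is also a 1-boundary, since neither $Y_1$ nor $Y_2$ alone adds anything to it. The code is $\{110,001\}$.

To realize an arbitrary code we need to control every independence involving the target. The following notion does this.

**Definition 3.** *A **ranking** is a list $L_0=\varnothing,L_1,\dots,L_N$ of distinct subsets of $V$ in which no set precedes one of its subsets. Let $c(T)$ be the last listed set contained in $T$. A domain **follows** the ranking if, for all disjoint $S$ and $T$,*
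$$(X\perp\!\!\!\perp T\mid S)\iff c(S\cup T)=c(S).$$

Intuitively, the listed sets are predictors of increasing quality, and the best one available makes every other available feature redundant. The example follows the ranking $\varnothing,\{3\},\{1,2\}$.

**Theorem 2 (Ranking Theorem).** *Every positive domain follows a ranking. Conversely, every ranking is followed by a positive domain with a fair binary target. This domain can be chosen with either one of the following properties:*

*(i) each feature has $2k$ values, where $k=\max(1,\max_j|L_j|)$, and the distribution is arbitrarily close to uniform;*

*(ii) $f(L_1),\dots,f(L_N)$ is any prescribed strictly increasing sequence in $(0,1)$.*

Theorem 2 is proved in Appendix A and Theorem 1 in Appendix B. The difficulty in passing from one to the other is that boundaries constrain each other's rank: an $m$-boundary $S$ must outrank every other listed set $S'$ with $|S'-S|\le m$. A cycle of such demands could not be met. It turns out that the pairwise condition (2) already excludes cycles of every length.

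Without positivity, cycles are possible, and the characterization involves chains of arbitrary length.

**Theorem 3.** *A nonempty family $\mathcal C$ equals $\mathcal M_m$ in some domain if and only if there is no sequence $S_0,\dots,S_t$ in $\mathcal C$ with $|S_{j+1}-S_j|\le m$ for all $j<t$ and $S_0\subsetneq S_t$.*

The proof is also in Appendix B.

## 5 The Number of Boundaries

In a domain with $H(X)>0$, call an $m$-boundary $S$ *$\varepsilon$-strong* if removing any one of its features lowers $f(S)$ by at least $\varepsilon H(X)$. Throughout this section $m$ is fixed, $n$ is large, and implied constants depend only on $m$.

**Theorem 4.** *The largest possible number of $m$-boundaries is as follows.*

| | Setting | Maximum |
|---|---|---|
| (a) | Arbitrary domains | exactly $\sum_{j\equiv\lfloor n/2\rfloor\ (\mathrm{mod}\ m+1)}\binom nj$ |
| (b) | Positive domains | exactly $A(n,m)=\Theta(2^n/n^m)$ |
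| (c) | Mutually independent features | $\Theta(2^n/n^{m+1/2})$ |
| (d) | Positive domains, counting only $\varepsilon$-strong boundaries, $0<\varepsilon\le\frac12$ | $\Theta\!\left(\dfrac{2^n}{n^m}\min\left\{1,\dfrac1{\varepsilon\sqrt n}\right\}\right)$ |

*The order in (c) is attained by positive domains in which all variables are binary.*

The proof is in Appendix C. The sum in (a) is asymptotic to $2^n/(m+1)$, and it is the largest size of a code that *detects* $m$ asymmetric errors [17]. For the maximum count, the effect of positivity is therefore exactly the passage from error detection to error correction.

Part (b) also transfers exact values. From the tables in [13], positive domains with $6,7,8,9$ features have at most $12,18,36,62$ boundaries of margin 1, and each number is attained. Part (d) shows that requiring every selected feature to supply half the entropy of the target reduces the maximum by only a factor of order $\sqrt n$.

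## 6 Consequences for Algorithms

The algorithm $\mathrm{GS}^{(m)}$ starts from $S=\varnothing$. While some set of at most $m$ unselected features is dependent on $X$ given $S$, it adds such a set. It then deletes redundant features one at a time. With exact tests, every order of examination yields an $m$-boundary [3, Theorem 5]. Let $\mathcal O_m$ be the family of outputs as the order varies.

**Theorem 5.** *The families $\mathcal O_m$ of positive domains are exactly $\{\varnothing\}$ and the nonempty $m$-codes that do not contain $\varnothing$. Moreover, let $B$ denote the Markov boundary.*

*(a) In a positive domain, every $m$-boundary other than $B$ omits at least $m+1$ members of $B$. In particular, if $|B|\le m$, then $\mathcal O_m=\{B\}$.*

*(b) For fixed $m$, there are positive domains with $|B|=m+1$ and $|\mathcal O_m|=\Theta(2^n/n^m)$ in which every output other than $B$ is disjoint from $B$.*

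The worst case thus jumps from one output to the largest possible order of magnitude when the true boundary gains a single feature.

The Ranking Theorem also lets us check whether the answers that an algorithm has received are consistent. For general statements and distributions, conditional independence implication is undecidable [18].

**Corollary 6.** *Given a list of statements $(X\perp\!\!\!\perp T\mid S)$ and negations of such statements, all with the same target, one can decide in polynomial time whether some positive domain satisfies them.*

Both results are proved in Appendix D.

## 7 Conclusion

We showed that uniqueness of the Markov boundary is the case $m=n$ of a more general law: under positivity, the $m$-boundaries form a code correcting $m$ asymmetric errors. Every nonempty code occurs, so the law cannot be strengthened without further assumptions.

Our results concern exact independence and say nothing about sample complexity. We also do not know whether alphabets of bounded size can realize every code. For positive domains with binary features, Theorem 4 leaves the maximum number of $m$-boundaries between the orders $2^n/n^{m+1/2}$ and $2^n/n^m$.

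## Appendix A: Proof of the Ranking Theorem

**($\Longrightarrow$ direction).** Consider a positive domain. By (1), each $T$ has a least subset $b(T)$ with $f(b(T))=f(T)$. It is irreducible, and it is the only irreducible subset of $T$ with this value.

List all irreducible sets in nondecreasing order of $f$. This is a ranking, and $c(T)=b(T)$, because every other listed subset of $T$ has a smaller value. If $c(S\cup T)=c(S)$, then $f(S\cup T)=f(S)$. Conversely, if these values agree, then $c(S)$ is an irreducible subset of $S\cup T$ of full value, so it equals $c(S\cup T)$.

**($\Longleftarrow$ direction, property (ii)).** To *share* a sign $Z$ among a nonempty set $L$ means to give each $i\in L$ a sign, the signs being uniformly distributed subject to having product $Z$ [9]. An incomplete set of shares consists of fair signs independent of $Z$.

A copy of a fair sign with correlation $\rho$ carries an amount of information about it that increases continuously from 0 to 1 as $\rho$ goes from 0 to 1. Choose $0<\rho_1<\dots<\rho_N<1$ to match the prescribed values, and put $\rho_{N+1}=1$. Let $Z_{N+1}=X$ be a fair sign, and let
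$$Z_j=\eta_jZ_{j+1}\qquad(j=N,\dots,1),$$
where the $\eta_j$ are signs with means $\rho_j/\rho_{j+1}$, independent of $X$ and of each other. Share each $Z_j$ among $L_j$, using fresh randomness, and let $Y_i$ be the tuple of shares given to $i$.

Every value of $(X,Z_1,\dots,Z_N)$ has positive probability, so the domain is positive. Observing $Y_T$ is equivalent to observing those $Z_j$ with $L_j\subseteq T$, together with noise independent of $(X,Z_1,\dots,Z_N)$. Since $X,Z_N,\dots,Z_1$ is a Markov chain, $f(T)=I(X;Z_j)$ when $c(T)=L_j$ with $j\ge1$, and $f(T)=0$ when $c(T)=\varnothing$. These values are distinct, so the domain follows the ranking.

**($\Longleftarrow$ direction, property (i)).** The preceding construction may give a feature exponentially many bits. To avoid this, we perturb the uniform distribution on $\mathbb Z_{2k}^n$ one marginal at a time.

Let $E_i$ denote uniform averaging over $y_i$. Let $H_A$ be the space of real functions of $y_A$ annihilated by $E_i$ for every $i\in A$. These are the usual interaction spaces of the analysis of variance. If $\varphi=\sum_A\varphi^A$ with $\varphi^A\in H_A$, then averaging over the coordinates outside $T$ gives $\sum_{A\subseteq T}\varphi^A$.

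For nonempty $S$, define
$$\chi_S(y)=\begin{cases}+1&\text{if }\sum_{i\in S}y_i\in\{0,\dots,k-1\}\pmod{2k},\\-1&\text{otherwise.}\end{cases}$$
Then $\chi_S\in H_S$. Below, norms are maximum norms, and implied constants depend only on $n$ and $k$.

**Lemma 7.** *Let $\varnothing\ne S\subseteq T$ with $|S|\le k$. Let $d$ be a function of $y_T$ with $E_id=0$ for all $i\in T-S$. Then $d=\chi_Su-v$ for some $u,v\in H_T$ of norm $O(\|d\|)$.*

*Proof.* Let $F_S$ be the space of all functions of $y_S$. The admissible $d$ form the space $F_S\otimes H_{T-S}$, and $H_T=H_S\otimes H_{T-S}$. It therefore suffices to prove $F_S=H_S+\chi_SH_S$. The norm bound then follows by fixing a linear right inverse.

Suppose that $\varphi\in F_S$ is orthogonal to $H_S$ and to $\chi_SH_S$. Let $\psi$ be either of the functions $(1\pm\chi_S)\varphi/2$. Then $\psi$ is orthogonal to $H_S$. For each $y\in\mathbb Z_{2k}^S$, the function
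$$z\mapsto\prod_{i\in S}\big(\mathbf 1[z_i=y_i]-\mathbf 1[z_i=y_i-1]\big)$$
belongs to $H_S$. Writing $e_A$ for the indicator vector of $A$, we obtain
$$\sum_{A\subseteq S}(-1)^{|A|}\psi(y-e_A)=0.$$
Since $|S|\le k$, this shows that if $\psi$ vanishes at all points with coordinate sum in $\{t-k,\dots,t-1\}$, it also vanishes at all points with sum $t$. By its definition, $\psi$ vanishes on $k$ consecutive residues of the sum. Hence $\psi=0$ for both signs, and so $\varphi=0$. $\square$

Let $0<\delta<1$, and put $\rho_0=0$ and $\rho_j=\delta^{N+1-j}$ for $j\ge1$. Write $\rho(T)=\rho_j$ when $c(T)=L_j$; this is monotone in $T$. Put $w^A=\rho_j\chi_A$ if $A=L_j$ with $j\ge1$, and $w^A=0$ for all other $A$.

By induction on $|T|$, we construct $u^T,v^T\in H_T$ with $\|u^T\|=O(\delta)$ and $\|v^T\|=O(\delta\rho(T))$ such that
$$\sum_{A\subseteq T}(w^A+v^A)=w^{c(T)}\Big(1+\sum_{A\subseteq T}u^A\Big).\tag{3}$$
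If $c(T)=\varnothing$, take $u^T=v^T=0$. The same choice was made for all subsets of $T$, so both sides vanish.

Otherwise let $S=c(T)$ and $\rho=\rho(T)$. Equation (3) is equivalent to $d=\rho\chi_Su^T-v^T$, where
$$d=\sum_{A\subseteq T,\ A\ne S}w^A+\sum_{A\subsetneq T}v^A-w^S\sum_{A\subsetneq T}u^A.$$
This function has two properties.

- For $i\in T-S$ we have $c(T-\{i\})=S$, and $w^S$ does not depend on $y_i$. Hence $E_id$ is the difference of the two sides of (3) for $T-\{i\}$, which is zero.
- Every listed $A\subseteq T$ other than $S$ precedes $S$, so $\|w^A\|\le\delta\rho$. Together with the inductive bounds, this gives $\|d\|=O(\delta\rho)$.

Apply Lemma 7 and set $u^T=u/\rho$ and $v^T=v$. This completes the induction.

Now let $\mu=1+\sum_Au^A$ and $\nu=\sum_A(w^A+v^A)$, and define
$$P(x,y)=\frac{\mu(y)+x\,\nu(y)}{2(2k)^n},\qquad x=\pm1.$$
The average of $\mu$ is 1 and that of $\nu$ is 0. Also $\mu=1+O(\delta)$ and $\nu=O(\delta)$. So for small $\delta$, $P$ is a positive distribution with a fair target, as close to uniform as we wish. By (3),
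$$\mathbb E[X\mid Y_T]=w^{c(T)}.$$
The functions $w^{L_j}$ are distinct, since $|w^{L_j}|=\rho_j$. As $X$ is binary, $(X\perp\!\!\!\perp T\mid S)$ holds exactly when $\mathbb E[X\mid Y_{S\cup T}]=\mathbb E[X\mid Y_S]$, that is, when $c(S\cup T)=c(S)$. $\square$

## Appendix B: Proofs of the Characterizations

*Proof of Theorem 1.* **($\Longrightarrow$ direction).** Let $S$ be an $a$-boundary and $T\in U_a(S)$. Then $S$ is an irreducible subset of $T$ with $f(S)=f(T)$. By (1), $T$ has only one such subset. This proves (2).

**($\Longleftarrow$ direction).** Every ball of radius $n$ contains $V$, so $\mathcal C_n=\{B\}$ for some $B$. For $S\in\mathcal C_1$, let $r(S)$ be the largest $m$ with $S\in\mathcal C_m$. The balls $U_{r(S)}(S)$ are disjoint. Make each uncovered set the center of a ball of radius zero. We now have a partition of all subsets of $V$ into balls, and $\varnothing$ is necessarily a center.

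Define the *height* of a center by $h(B)=n$ and $h(S)=|S|+r(S)$ for $S\ne B$. Since $V$ lies only in the ball of $B$, we have $h(S)<n$ for $S\ne B$. We claim:
$$\text{if }T\text{ lies in the ball of }S\text{ and contains a center }S'\ne S,\text{ then }h(S')<h(S).\tag{4}$$
This is clear for $S=B$. If $S\ne B$, then also $S'\ne B$, because every superset of $B$ lies in the ball of $B$. We have $|S'-S|\le r(S)$, so disjointness and Observation 2 force $|S-S'|>r(S')$. Therefore
$$h(S')=|S|+|S'-S|-|S-S'|+r(S')<|S|+r(S)=h(S).$$

List the centers by nondecreasing height. By (4), this is a ranking, and $c(T)$ is the center of the ball containing $T$. Take a positive domain that follows it. Two nested sets then have the same value of $f$ exactly when they lie in the same ball, so the irreducible sets are the centers.

The set $B$ is an $m$-boundary for every $m$. Any other center $S$ has $|S|+r(S)<n$, so $U_m(S)$ stays inside its ball exactly when $m\le r(S)$. Observation 1 now gives $\mathcal M_m=\mathcal C_m$.

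Property (i) comes from Theorem 2(i). For (ii), let $\alpha=1/(n+\frac12)$, and choose $\eta>0$ with $\alpha-\eta\ge1/(n+1)$ and $n\alpha+\eta<1$. Nonempty centers have positive height by (4). Use Theorem 2(ii) to give each nonempty center $S$ a value in $[\alpha h(S),\alpha h(S)+\eta]$, increasing along the list. By (4), each nonzero difference $f(S\cup T)-f(S)$ is at least $\alpha-\eta$.

**A single margin.** By (2), $\mathcal M_m$ is an $m$-code. Conversely, let $\mathcal C$ be a nonempty $m$-code, and let $B$ be a word such that
$$|B-S|>m\qquad\text{for every other word }S.\tag{5}$$
Any word of largest size will do, since then $|B-S|\ge|S-B|$. Put $\mathcal C_a=\mathcal C$ for $a\le m$ and $\mathcal C_a=\{B\}$ for $a>m$. Condition (2) holds by Observation 2. We call the resulting domain $D(\mathcal C,B)$. $\square$

*Proof of Theorem 3.* For $S,S'\in\mathcal C$, write $S\to S'$ if $|S'-S|\le m$.

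**($\Longrightarrow$ direction).** If $\mathcal C=\mathcal M_m$ and $S\to S'$, then $f(S')\le f(S\cup S')=f(S)$. A sequence of the forbidden kind would give $f(S_t)\le f(S_0)$, contradicting the irreducibility of $S_t$.

**($\Longleftarrow$ direction).** Choose integer labels $\lambda(S)$ that are constant on strongly connected components and strictly decrease along all arcs between components. If $S'\subsetneq S$ are in $\mathcal C$, then $S\to S'$, and by hypothesis there is no path back. Hence $\lambda(S')<\lambda(S)$.

Let $B\in\mathcal C$ have the largest label, and define
$$p(T)=\min\{\lambda(S): S\in\mathcal C,\text{ and }S=B\text{ or }|T-S|\le m\}.$$
This function is monotone, and $\lambda(S')\le p(T)$ for every $S'\in\mathcal C$ contained in $T$. Call $T$ *tight* if equality holds for some such $S'$. The set $V$ is tight because it contains $B$. Put
$$g(T)=\begin{cases}p(T)&\text{if }T\text{ is tight},\\ p(T)-\dfrac{n+1-|T|}{n+2}&\text{otherwise.}\end{cases}$$

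Let $T\subsetneq T'$. If $p(T)<p(T')$ or $T$ is not tight, then $g(T)<g(T')$. In the remaining case both sets are tight and $g(T)=g(T')$. In particular, $g$ is monotone. We check that the sets satisfying the conditions of Observation 1 for $g$ are the members of $\mathcal C$.

- Let $S\in\mathcal C$. Every $T\in U_m(S)$ is tight, with $g(T)=\lambda(S)$. A proper subset of $S$ with the same value would be tight, and would contain some $S'\subsetneq S$ in $\mathcal C$ with label $\lambda(S)$. This is impossible, so $S$ is irreducible.
- Let $T$ be irreducible, with $g$ constant on $U_m(T)$. Either $T=V$ or a proper superset has the same value, so $T$ is tight. It therefore contains some $S\in\mathcal C$ with $g(S)=g(T)$, and irreducibility gives $T=S$.

It remains to realize $g$, which we do by standard secret sharing [9, 10]. For each value $\theta>g(\varnothing)$ of $g$, take an independent fair sign $X_\theta$, and share it separately among every set $A$ with $g(A)\ge\theta$. Let $X=(X_\theta)_\theta$, and let $Y_i$ collect the shares of $i$. Then $f(T)$ is the number of these $\theta$ with $\theta\le g(T)$. This is a strictly increasing function of $g(T)$, so $\mathcal M_m=\mathcal C$. $\square$

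## Appendix C: Proof of the Counting Bounds

We use three published bounds on a family $\mathcal F$ of subsets of $V$.

- **Katona [14].** If no two members satisfy $S\subsetneq S'$ and $|S'-S|\le m$, then $|\mathcal F|\le\sum_{j\equiv\lfloor n/2\rfloor\ (\mathrm{mod}\ m+1)}\binom nj$.
- **Leader and Long [15].** If $|S'-S|\ne m$ for all members $S,S'$, then $|\mathcal F|=O(2^n/n^{m+1/2})$.
- **Gunby, He, Narayanan and Spiro [16].** If $\mathcal F$ is an antichain with pairwise Hamming distances at least $2m+1$, then $|\mathcal F|=O(2^n/n^{m+1/2})$.

We also need Varshamov's construction [11], whose short proof we recall.

**Lemma 8.** *Every family $\mathcal G$ of subsets of $V$ contains an $m$-code of size at least $|\mathcal G|/(2n)^m$.*

*Proof.* Take a prime $q$ with $n<q\le2n$. Classify sets by the residues $\sum_{i\in S}i^j \bmod q$ for $j=1,\dots,m$, and take the largest class. Suppose that two of its members have both set differences of size at most $m$. Pad each difference with zeros to a multiset of size $m$. By Newton's identities, these multisets are equal modulo $q$. The differences are disjoint sets of nonzero residues, so both are empty. $\square$

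*Proof of Theorem 4.* **(a)** The upper bound follows from Theorem 3 and Katona's bound. For equality, take all sets whose size is congruent to $\lfloor n/2\rfloor$ modulo $m+1$. A step that introduces at most $m$ elements cannot increase size within this family, so Theorem 3 realizes it.

**(b)** The maximum is $A(n,m)$ by Theorem 1. Lemma 8 gives $A(n,m)=\Omega(2^n/n^m)$. For the upper bound, the words of size at most $2n/3$ have disjoint balls of size $\Omega(n^m)$, and only $O(2^ne^{-n/18})$ sets are larger.

**(c)** Let $S,S'$ be $m$-boundaries with $|S'-S|\le m$. Then $P(X\mid Y_{S\cup S'})=P(X\mid Y_S)$. Take the conditional expectation given $Y_{S'}$. Since the features are independent, $P(X\mid Y_{S'})$ depends only on $Y_{S\cap S'}$. As $S'$ is irreducible, $S'\subseteq S$. So no set difference has size $m$, and the bound of Leader and Long applies.

For the lower bound, Lemma 8 gives an $m$-code $\mathcal C$ of size $\Omega(2^n/n^{m+1/2})$ whose words all have size $\lfloor n/2\rfloor$. Let the features be independent fair signs, and let $X$ be a sign with
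$$\mathbb E[X\mid Y_V]=\frac1{2|\mathcal C|}\sum_{S\in\mathcal C}\prod_{i\in S}Y_i.$$
This domain is positive, and $\mathbb E[X\mid Y_T]$ retains exactly the terms with $S\subseteq T$. A set in the ball $U_m(S)$ of a word contains no other word, and a proper subset of $S$ contains none. Hence every word is an $m$-boundary.

**(d)** Group the $\varepsilon$-strong boundaries by the value of $\lfloor f(S)/(\varepsilon H(X))\rfloor$. There are at most $1+1/\varepsilon$ groups, and each is an antichain. Split each group by size modulo $2m+1$. Two sets in one part either differ in size by at least $2m+1$, or have equal size, in which case both set differences exceed $m$ by Theorem 1. Each part therefore satisfies the hypothesis of [16], and the total is $O(2^n/(\varepsilon n^{m+1/2}))$. Together with (b), this is the upper bound.

For the lower bound, let $\ell=\lfloor n/2\rfloor$ and $t=\min(\lfloor1/(2\varepsilon)\rfloor,\lceil\sqrt n\rceil)$. There are $\Omega(t2^n/\sqrt n)$ sets of sizes $\ell+1,\dots,\ell+t$. Lemma 8 finds among them an $m$-code of the required size.

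Rank $\varnothing$ first, followed by the words in nondecreasing order of size. Use Theorem 2(ii) to give the words of size $\ell+j$ values in $((2j-1)\varepsilon,\,2j\varepsilon)$. If $T\in U_m(S)$ contains a word $S'$ other than the word $S$, then $|S'-S|\le m<|S-S'|$, so $|S'|<|S|$. Thus $c(T)=S$. A proper subset of $S$ contains only smaller words, so its value is lower than $f(S)$ by at least $\varepsilon$. Since $H(X)=1$, every word is an $\varepsilon$-strong $m$-boundary. $\square$

## Appendix D: Proofs of the Algorithmic Consequences

*Proof of Theorem 5.* The family $\mathcal O_m$ is a nonempty subfamily of $\mathcal M_m$, hence an $m$-code. If it contains $\varnothing$, then $\varnothing$ is an $m$-boundary, so no order adds any feature and $\mathcal O_m=\{\varnothing\}$. This case occurs when the target is independent of the features.

Now let $\mathcal C$ be a nonempty $m$-code without $\varnothing$, and let $B\in\mathcal C$ satisfy (5). We show that every word $S$ is an output in $D(\mathcal C,B)$.

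Build a chain $S=T_0\supsetneq T_1\supsetneq\dots\supsetneq T_t=\varnothing$ in which only $T_0$ is a word. If $|T_j|\le m$, take $T_{j+1}=\varnothing$. Otherwise delete exactly $m$ elements. There are at least two ways to do so, and at most one produces a word, since $T_j$ cannot lie in two balls. Choose a way that does not.

Suppose that $T_{j+1}$ and $T_j$ lie in the same ball of the partition in Appendix B. That ball is not a singleton, so its center is a word $S'\subsetneq T_{j+1}$. Then $T_{j+1}\ne\varnothing$ and $|T_j-S'|>m$, which forces $S'=B$. But $B\subsetneq S$ contradicts (5).

Each set $T_j-T_{j+1}$ is therefore dependent on $X$ given $T_{j+1}$. An order that examines these sets first, for $j=t-1,\dots,0$, grows to $S$. As $S$ is an $m$-boundary, nothing further is added or deleted. Hence $\mathcal O_m=\mathcal C$.

For (a), condition (2) with radii $m$ and $n$ gives $|B-S|>m$ for every $m$-boundary $S\ne B$. For (b), fix $B$ of size $m+1$, take a largest $m$-code on $V-B$, remove $\varnothing$ if present, and add $B$. This is an $m$-code satisfying (5), with at least $A(n-m-1,m)=\Theta(2^n/n^m)$ words. Apply the construction above. $\square$

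*Proof of Corollary 6.* Let $\mathcal A$ consist of $\varnothing$ and the sets $S$ and $S\cup T$ from all the statements. We maintain a partition of $\mathcal A$ into blocks, such that $c$ is constant on each block for every ranking that satisfies the statements. Begin with the finest partition that joins $S$ and $S\cup T$ for each asserted independence.

The *core* of a block is the intersection of its members. For distinct blocks, draw an arc $K\to K'$ if the core of $K$ is contained in a member of $K'$. In any satisfying ranking, the common value of $c$ on $K$ is contained in the core of $K$, so it comes no later than the value on $K'$. Blocks on a directed cycle thus have equal values and may be merged. Merge and recompute until there is no cycle. This takes fewer than $|\mathcal A|$ merges.

If some asserted dependence has both of its sets in one block, no ranking satisfies the statements. Otherwise, list the cores in topological order. Containment between the cores of two blocks gives an arc, so the cores are distinct and form a ranking that begins with $\varnothing$. For each $T\in\mathcal A$, the last core contained in $T$ is that of its own block. This ranking therefore satisfies all the statements. In both cases, Theorem 2 transfers the answer to positive domains. $\square$
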